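# Linear spaces of shrinkage rules, Lepski method and optimality of thresholds over sparse classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Gaussian white noise under the $\mathbb L^2$ risk, we study wavelet procedures that apply one scalar function to each resolution level. The function is chosen from the data, in any way, within a fixed vector space of dimension $K$.

First, we prove that every such space is matched in maximal risk by $K+1$ soft thresholds selected by the Lepski–Juditsky rule. This holds up to an absolute factor, a remainder of order $K(\ln n)^4/n$ and the bias beyond level $\log_2 n$. The same thresholds work for all classes defined by levelwise constraints of at most quadratic growth, including the Besov balls $B^s_{\pi,r}$ with $\pi\le2$. The growth exponent 2 cannot be raised.

Second, we consider the maxiset of the soft-threshold Juditsky procedure at the rate $n^{-\alpha}$, $0<\alpha<1$. The best rate over its balls in dimension $K$ is $((\ln n)^{1/K}/n)^\alpha$, and the maxiset can be preserved if and only if $K\gtrsim\ln\ln n$.

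**Key Words:** Lepski method, linear expansion of thresholds, lower bound, maxiset, Besov spaces.

## 1 Motivation

We wish to estimate $f\in\mathbb L^2([0,1])$ from the observation of
$$dY_t=f(t)\,dt+n^{-1/2}dW_t,\qquad t\in[0,1],$$
where $W$ is a standard Brownian motion. Over Besov balls, wavelet thresholding at the universal threshold misses the minimax rate by a logarithmic factor. Delyon and Juditsky (1996) removed this factor with level-dependent thresholds. Juditsky (1997) made their construction adaptive: at each level, the method of Lepskii (1990) selects one threshold among about $\ln n$ candidates. Other levelwise choices are studied by Donoho and Johnstone (1995), Johnstone and Silverman (2005) and Zhang (2005).

Our starting point is the paper *Wavelet procedures, Lepski method and minimax optimality over Besov spaces*, cited as [W]. It recalls the minimax properties of the Juditsky procedure (Theorem 4.1) and compares its maxiset with that of hard thresholding (Proposition 4.1).

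One may hope to do better, or to do as well with very few candidates, by replacing thresholds with other functions and by combining them linearly instead of selecting one. This is the principle of the linear expansions of thresholds, known as SURE-LET (Luisier et al. (2007), Blu and Luisier (2007)). Chesneau and Lecué (2009) use convex combinations. A space of dimension $K$ contains a continuum of rules, and cancellations can give them shapes that no basis function has.

The closest lower bounds that we know do not cover such methods. Donoho and Johnstone (1998) treat linear estimators, and Cai (2008) treats separable rules whose shrinkage functions are not random. Donoho and Johnstone (1994) show that a threshold tuned to a given $\ell_p$ ball is nearly minimax, but their threshold changes with the ball.

Our results fall into two parts.

The first is a comparison theorem. From any $K$-dimensional space of Borel functions we extract $K$ thresholds. Together with the universal threshold, they are as good as the whole space over all sparse classes at once, up to an absolute factor and the remainder terms in (3.1). The constant does not depend on $K$, and the functions need not be monotone, bounded or continuous.

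The second determines how small the dimension can be in the results of [W] on the Juditsky procedure, taken in its soft-threshold form. Keeping its maxiset requires a dimension of order $\ln\ln n$, whatever the functions and however their coefficients are chosen. As a by-product, no expansion of fixed dimension is rate-minimax over the Besov balls with $\pi<2$ considered in Theorem 4.2.

Section 2 defines the classes and the procedures. Section 3 states the comparison theorem and shows that its growth assumption is sharp. Section 4 gives the maxiset and minimax consequences. All proofs are in Section 5.

## 2 Methodology

### 2.1 Wavelet bases, Besov balls and sparse classes

We fix an orthonormal wavelet basis of $\mathbb L^2([0,1])$ (Cohen et al. (1993)) and write
$$f=\sum_{k<2^\tau}a_k\phi_{\tau,k}+\sum_{j\ge\tau}\sum_{k<2^j}\beta_{j,k}\psi_{j,k}.$$
The empirical coefficients are $\hat a_k$ and $\hat\beta_{j,k}$. We put $\theta_j=\sqrt n\,\beta_j$ and $y_j=\sqrt n\,\hat\beta_j$, so that $y_j\sim\mathcal N(\theta_j,I_{2^j})$. The sample size satisfies $n\ge\max(3,2^\tau)$, and sums over $j$ are restricted to $j\ge\tau$.

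With $s'=s+1/2-1/\pi$, the Besov ball $B^s_{\pi,r}(R)$ is defined by
$$\|a\|_\pi+\big\|(2^{js'}\|\beta_j\|_\pi)_{j}\big\|_{\ell_r}\le R.$$

**Definition 2.1.** A *gauge* is a nondecreasing map $\Phi:[0,\infty)\to[0,\infty]$ such that $\Phi(0)=0$ and $\Phi(u)/u^2$ is nonincreasing on $(0,\infty)$. Given gauges $(\Phi_j)$, a *body* is the set of $f\in\mathbb L^2$ with prescribed coefficients $(a_k)$ and
$$\sum_k\Phi_j(|\beta_{j,k}|)\le1\quad\text{for all }j\ge\tau .$$
A *sparse class* is a union of bodies.

Gauges include the multiples of $u^p$ for $0<p\le2$, the multiples of $\mathbf 1_{u>0}$, and maxima of these. Every Besov ball with $\pi\le2$ is a sparse class: around $f$, take $\Phi_j(u)=u^\pi/\|\beta_j\|_\pi^\pi$ for $u>0$.

### 2.2 Procedures of order $K$

**Definition 2.2.** Let $V$ be a nonrandom vector space of Borel functions from $\mathbb R$ to $\mathbb R$, possibly depending on $n$. An estimator $\tilde f$ is *based on $V$* if its wavelet coefficients have the form
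$$\tilde\beta_{j,k}=n^{-1/2}\,\hat\delta_j(y_{j,k}),\qquad\hat\delta_j\in V,$$
where $\hat\delta_j$ may depend on all the data. It has *order $K$* if this holds for some $V$ with $\dim V\le K$.

For a class $\mathcal F$ we set
$$\mathcal E_n(V,\mathcal F)=\inf_{\tilde f\text{ based on }V}\ \sup_{f\in\mathcal F}\mathbb E_f\|\tilde f-f\|_2^2,\qquad \mathcal E_{n,K}(\mathcal F)=\inf_{\dim V\le K}\mathcal E_n(V,\mathcal F).$$

Hard thresholding and examples 1–3 of [W, Section 3.3] have order 1. Pointwise SURE-LET in our basis, with $K$ elementary functions and weights fitted level by level, has order $K$. Block thresholding is not of this form.

### 2.3 The Juditsky procedure on an arbitrary grid

Let $\eta_t(y)=\operatorname{sgn}(y)(|y|-t)_+$, applied coordinatewise. For a finite set $T\subset[0,\infty)$ and $y\in\mathbb R^N$, put
$$\hat t(y)=\max\big\{t\in T:\ \|\eta_t(y)-\eta_{t'}(y)\|_2^2\le16Ne^{-t'^2/2}\ \text{ for all }t'\in T,\ t'\le t\big\}.$$
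The procedure $\hat f_T$ keeps the $\hat a_k$. It estimates $\beta_j$ by $n^{-1/2}\eta_{\hat t(y_j)}(y_j)$ if $2^j\le n$, and by $0$ otherwise. It has order $|T|$.

We write $\hat f^J$ for $\hat f_T$ with the full grid $T=\{\sqrt{2l}:l=0,\dots,\lceil\ln n\rceil\}$. This is Juditsky's construction. It differs from the version in [W] by the use of soft thresholds, the numerical constants and the range of levels.

## 3 Thresholds against linear spaces of rules

### 3.1 The comparison theorem

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $K\ge1$, $\dim V\le K$ and $U\ge\sqrt{2\ln n}$. Then there is a set $T\subset[0,U]$ with $|T|\le K$ such that, for every sparse class $\mathcal F$,*
$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f_{T\cup\{U\}}-f\|_2^2\le C\,\mathcal E_n(V,\mathcal F)+\frac{CKU^4(\ln n)^2+2^\tau}{n}+\sup_{f\in\mathcal F}\sum_{2^j>n}\|\beta_j\|_2^2.\tag{3.1}$$

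The procedure on the left does not depend on $\mathcal F$, whereas its competitor may. For $U=\sqrt{2\ln n}$ the second term is of order $K(\ln n)^4/n$. In Section 4 we take $U$ so large that this threshold is of no help, which gives lower bounds with the exact dependence on $K$.

**Remark 3.1.** The extra threshold $U$ stands for the zero function, which belongs to every $V$. It cannot be dispensed with. The span of the identity has risk $0$ on a zero level and risk at most $2^j/n$ on an unrestricted one. When $2^j\asymp n$, matching the first up to the remainder needs $t\to\infty$, and matching the second needs $t=O(1)$.

**Remark 3.2.** Suppose that the elements of $V$ are functions of the window $(y_{j,k-h},\dots,y_{j,k+h})$. Then Theorem 3.1 holds with $C$ replaced by $2C(2h+1)$.

### 3.2 On the growth assumption

A *body of exponent $p$* is defined as in Definition 2.1, with $\Phi(u)/u^p$ in place of $\Phi(u)/u^2$. As soon as $p>2$, the multiples of a single function can beat any given number of thresholds.

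**Proposition 3.1.** *Let $p>2$, $L\in\mathbb N^*$ and $A>0$. There are a space $V$ of dimension one and a constant $c>0$ such that the following holds for $n$ large enough. For every grid $T$ with $|T|\le L$, some body $\mathcal B$ of exponent $p$, whose levels with $2^j>n$ vanish, satisfies*
$$\sup_{f\in\mathcal B}\mathbb E_f\|\hat f_T-f\|_2^2\ge\max\{c,\ A\,\mathcal E_n(V,\mathcal B)\}.$$

## 4 The dimension required by the Juditsky procedure

### 4.1 Maxiset properties

For $0<\alpha<1$, let $\operatorname{Max}(\tilde f,n^{-\alpha})$ be the set of $f$ such that $\mathbb E_f\|\tilde f-f\|_2^2=O(n^{-\alpha})$. For $\theta\in\mathbb R^N$ and $t\ge0$, define
$$\rho(\theta,t)=\sum_k\min(\theta_k^2,t^2)+Ne^{-t^2/2}.$$
This is the analogue of the quantity $R_j$ in the proof of [W, Proposition 4.1]. For integers $m\ge1$, put
$$\mathcal R_m(f)=\frac1m\sum_{2^j\le m}\inf_{t\ge0}\rho(\sqrt m\,\beta_j,t)+\sum_{2^j>m}\|\beta_j\|_2^2,$$
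$$\mathcal M_\alpha(R)=\{f:\ \mathcal R_m(f)\le R^2m^{-\alpha}\text{ for all }m\ge1\}.$$

**Theorem 4.1.** *Let $0<\alpha<1$.*

*(i) We have $\operatorname{Max}(\hat f^J,n^{-\alpha})=\bigcup_{R>0}\mathcal M_\alpha(R)$.*

*(ii) For each $R>0$ there are $c,C,n_0>0$ such that, for all $n\ge n_0$ and all $K\ge1$,*
$$c\Big(\frac{(\ln n)^{1/K}}n\Big)^\alpha\le\mathcal E_{n,K}(\mathcal M_\alpha(R))\le C\Big(\frac{(\ln n)^{1/K}}n\Big)^\alpha .$$
*The upper bound is attained by $\hat f_T$ with a grid depending only on $n$ and $K$.*

*(iii) There is a sequence of procedures of orders $K_n$ whose maxiset at the rate $n^{-\alpha}$ contains that of $\hat f^J$ if and only if*
$$\liminf_{n\to\infty}K_n/\ln\ln n>0 .$$

Part (i) is in the spirit of the maxiset descriptions of Autin et al. (2010), and only serves to identify the class. The main content is in the lower bounds of (ii) and (iii), which hold for arbitrary spaces of functions.

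### 4.2 Minimax properties

Besov balls are less demanding. Put $\ell_0=n$ and $\ell_{i+1}=\max(1,\ln\ell_i)$.

**Theorem 4.2.** *Let $1\le\pi<2$, $1\le r\le\infty$, $R>0$ and $s>0$, with $s'\ge s/(2s+1)$. For $n$ large enough, uniformly in $K\ge1$,*
$$\mathcal E_{n,K}(B^s_{\pi,r}(R))\asymp(\ell_K/n)^{2s/(2s+1)} .$$
*The upper bound is attained by $\hat f_T$ with $T=\{4\sqrt{\ell_i}:1\le i\le K\}$.*

Thus pointwise SURE-LET with a fixed number of terms is not rate-minimax on these balls, even if its elementary functions are designed for the given ball and the given $n$.

**Conclusion:** Over sparse classes, and apart from the remainder in (3.1), combining $K$ arbitrary rules gains at most a constant over selecting among $K+1$ thresholds. The $\ln n$ candidates of $\hat f^J$ can be reduced to $\ln\ln n$ without shrinking its maxiset, and no linear space of smaller order of dimension can do this.

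## 5 Appendix: proofs

Below, $z$ and the $z_k$ are independent standard normal variables, and $y=\theta+(z_k)_k$. Define
$$D_V(\theta)=\mathbb E\inf_{\delta\in V}\sum_k(\delta(y_k)-\theta_k)^2 .$$
The infimum may be restricted to the rational combinations of a basis of $V$, which settles measurability. Every $\tilde f$ based on $V$ satisfies
$$n\,\mathbb E_f\|\tilde f-f\|_2^2\ge\sum_jD_V(\theta_j).\tag{5.1}$$

A *ball* is a set $\Theta=\{\theta\in\mathbb R^N:\sum_k\Phi(|\theta_k|)\le1\}$, where $1\le N\le n$ and $\Phi$ is a gauge. Its *profile* is
$$G(t)=t^2\min\{N,1/\Phi(t)\}.$$
The function $G$ is nondecreasing and $G(t)/t^2$ is nonincreasing, so $G$ is continuous. When $0<\Phi(t)<\infty$ we have $\min(u^2,t^2)\le t^2\Phi(u)/\Phi(t)$ for all $u\ge0$. Hence
$$\rho(\theta,t)\le G(t)+Ne^{-t^2/2}\qquad(\theta\in\Theta),\tag{5.2}$$
the cases $\Phi(t)\in\{0,\infty\}$ being immediate.

**Proof of Theorem 3.1.** We use two lemmas, proved afterwards. The first is a version of Juditsky's oracle inequality for an arbitrary grid.

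**Lemma 5.1.** *For every finite grid $T$ and every $\theta\in\mathbb R^N$,*
$$\mathbb E\|\eta_{\hat t(y)}(y)-\theta\|_2^2\le132\big(\min_{t\in T}\rho(\theta,t)+|T|\big).$$

**Lemma 5.2.** *Under the assumptions of Theorem 3.1, there is $T\subset[0,U]$ with $|T|\le K$ such that every ball $\Theta$ satisfies*
$$\min_{t\in T\cup\{U\}}\{G(t)+Ne^{-t^2/2}\}\le C_0\,D(\Theta),\qquad D(\Theta):=\sup_{\theta\in\Theta}D_V(\theta)+KU^4\ln n,$$
*where $C_0$ is an absolute constant.*

Let $f\in\mathcal F$, and let $\mathcal B\subset\mathcal F$ be a body containing $f$. As a function runs through $\mathcal B$, its vectors $\theta_j$ with $2^j\le n$ run through a product of balls $\Theta_j$. By (5.1),
$$\sum_{2^j\le n}\sup_{\Theta_j}D_V\le n\,\mathcal E_n(V,\mathcal F).$$
By Lemma 5.1, (5.2) and Lemma 5.2, level $j$ contributes at most $CD(\Theta_j)/n$ to the risk of $\hat f_{T\cup\{U\}}$ at $f$. We sum over at most $3\ln n$ levels, and add the scaling coefficients and the levels with $2^j>n$. This gives (3.1). $\square$

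**Proof of Lemma 5.1.** Since $\eta_t$ is 1-Lipschitz, truncating $z_k$ to $[-t,t]$ shows that
$$|\eta_t(y_k)-\theta_k|\le\min(|\theta_k|,2t)+(|z_k|-t)_+ .$$
Let $B(t)$ and $S(t)$ be the Euclidean norms of the two vectors on the right. Put $M(t)=\sqrt N e^{-t^2/4}$ and $\xi=\max_{t\in T}(S(t)-M(t))_+$.

We have $\mathbb E(|z|-t)_+^2\le e^{-t^2/2}$, so $\mathbb ES(t)\le M(t)$. The Gaussian Poincaré inequality gives $\operatorname{Var}S(t)\le1$, whence $\mathbb E\xi^2\le|T|$. For $t\in T$,
$$\operatorname{err}(t):=\|\eta_t(y)-\theta\|_2\le B(t)+M(t)+\xi,$$
where $B$ is nondecreasing and $M$ is decreasing.

Fix $t\in T$. If $\hat t\ge t$, then $\operatorname{err}(\hat t)\le\operatorname{err}(t)+4M(t)$. If $\hat t<t$, the successor $t^+\le t$ of $\hat t$ in $T$ fails the test. So for some $t'\le\hat t$,
$$4M(t')<\operatorname{err}(t^+)+\operatorname{err}(t')\le2(B(t)+M(t')+\xi).$$
Then $M(\hat t)\le M(t')\le B(t)+\xi$, and $\operatorname{err}(\hat t)\le2B(t)+2\xi$.

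In both cases $\operatorname{err}(\hat t)^2\le33(B(t)^2+M(t)^2+\xi^2)$. Finally, $B(t)^2\le4\sum_k\min(\theta_k^2,t^2)$. $\square$

**Proof of Lemma 5.2.** We attach to each ball an interval of good thresholds. We then show that $K+1$ disjoint intervals would give $K+1$ linearly independent elements of $V$.

Put $H=e^{13}$ and $C_0=100H+1$. Balls with $D=D(\Theta)=\infty$ can be ignored. For the others, let
$$\sigma=\sigma(\Theta)=\sqrt{2\max\{0,\ln(N/D)\}}.$$
The next lemma is proved at the end of this proof.

**Lemma 5.3.** *Let $0\le q\le K$ and $1\le u_0<\dots<u_q\le U$, with $u_{m+1}\ge2u_m$. If a ball satisfies $G(u_0)\ge HD$, then there is $\delta\in V$ such that*
$$\mathbb P\big(|\delta(u_m+z)-u_m|>2^{m-1}u_m\big)\le2^{-m-3}\qquad(0\le m\le q),\tag{5.3}$$
$$\mathbb P\big(|\delta(v+z)|>e^{-\sigma^2/8}\big)\le8e^{v^2/2-\sigma^2/8}\qquad(v\in\mathbb R).\tag{5.4}$$

*The intervals.* We first claim that
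$$1\le u\le U\ \text{ and }\ G(u)\ge HD\quad\Longrightarrow\quad\sigma\le5u.\tag{5.5}$$
Apply Lemma 5.3 with $q=0$ and $u_0=u$. By (5.3), $|\delta(u+z)|\ge1/2$ with probability at least $7/8$. If $\sigma>5u$, then (5.4) bounds this probability by $8e^{-21/8}<7/8$. This proves (5.5).

It follows that $G(1)<HD$. Otherwise $N\ge HD$, so $\sigma^2\ge26$, which contradicts (5.5).

If $G(U)\le100HD$, the threshold $U$ gives the required bound, because $Ne^{-U^2/2}\le1\le D$. For each remaining ball, choose $u\in(1,U)$ with $G(u)=HD$. Then $G(10u)\le100HD<G(U)$, so $10u<U$. By (5.5),
$$I(\Theta)=[\sigma,10u]$$
is a nonempty subinterval of $[0,U]$. Every $t\in I(\Theta)$ satisfies $G(t)+Ne^{-t^2/2}\le C_0D$. It remains to find $K$ points that meet all these intervals.

*No $K+1$ intervals are pairwise disjoint.* Suppose that $I(\Theta_i)=[\sigma_i,10u_i]$, $0\le i\le K$, are disjoint and ordered from left to right. Then
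$$5u_i\ge\sigma_i>10u_{i-1}\qquad(i\ge1).$$
So $u_i>2u_{i-1}$ and $u_{i-1}^2\ge4^{i-1}\ge i$. Apply Lemma 5.3 to $\Theta_i$ with the amplitudes $u_i,\dots,u_K$. We obtain $\delta_i\in V$ with
$$\mathbb P\big(|\delta_i(u_m+z)-u_m|>2^{m-i-1}u_m\big)\le2^{-(m-i)-3}\qquad(m\ge i),$$
$$\mathbb P\big(|\delta_i(u_m+z)|>e^{-12i}\big)\le8e^{-12i}\qquad(m<i).$$
The second line uses $\sigma_i^2/8-u_m^2/2\ge12u_{i-1}^2\ge12i$.

For fixed $m$, the sum of these probabilities over $i$ is less than 1. So there is a value $x_m$ of $u_m+z$ for which none of the events occurs. Consider the matrix
$$A_{im}=16^{\,i-m}\,\delta_i(x_m)/u_m,\qquad0\le i,m\le K .$$
Its entries satisfy
$$A_{ii}\ge\frac12,\qquad\sum_{m>i}|A_{im}|\le\sum_{h\ge1}8^{-h}=\frac17,\qquad\sum_{m<i}|A_{im}|<\frac17,$$
where the last sum is at most $2\cdot16^ie^{-12i}$ for $i\ge1$. The matrix is strictly diagonally dominant, hence invertible. The matrix $(\delta_i(x_m))$ differs from it by rescaling rows and columns, so it is invertible too. Thus $\delta_0,\dots,\delta_K$ are linearly independent, contradicting $\dim V\le K$.

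*The thresholds.* We use the classical piercing property of intervals. In a finite subfamily, pick the smallest right endpoint, discard the intervals containing it, and repeat. The intervals that supply the points are pairwise disjoint, so at most $K$ points are picked.

For each interval, the $K$-tuples that meet it form a closed subset of the compact set $[0,U]^K$. We have just shown that these subsets have the finite intersection property. Any point in their intersection gives $T$. $\square$

**Proof of Lemma 5.3.** Let $\theta$ have
$$n_m=\lfloor2^{-m-2}HD/u_m^2\rfloor$$
coordinates equal to $u_m$ for each $0\le m\le q$, and let its other coordinates be zero. Since $G(u_m)\ge HD$, we have $n_m\le2^{-m-2}\min\{N,1/\Phi(u_m)\}$. Hence $\theta$ is well defined, belongs to $\Theta$, and has at least $N/2$ zeros. Since $2^m\le u_m\le U$ and $D\ge KU^4\ln n$, we also have
$$K\ln n\le\frac D{4^mu_m^2},\qquad n_m\ge\frac{2^{-m-3}HD}{u_m^2}.\tag{5.6}$$

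We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al. (2005), Theorem 5.1), in the following form. Let $P_h$ be the empirical measure of $h$ independent draws from $P$, and let a countable class of sets have at most $S$ traces on any $2h$ points. Then, with probability at least $1-\varepsilon$, all sets $E$ of the class satisfy
$$P(E)\le2P_h(E)+4\ln(4S/\varepsilon)/h .$$

Group the coordinates according to their mean $u\in\{0,u_0,\dots,u_q\}$. To each group, attach the sets
$$\{x:|\delta(x)-u|>b\},\qquad\delta\in V\text{ rational},$$
where $b=2^{m-1}u_m$ if $u=u_m$, and $b=e^{-\sigma^2/8}$ if $u=0$. Each of the classes $\{\delta>u+b\}$ and $\{\delta<u-b\}$ has VC dimension at most $K$. So we can take $S=(2n+1)^{2K}\le n^{4K}$. With $\varepsilon=1/(2K+4)$, we get $4\ln(4S/\varepsilon)\le28K\ln n$. The inequality holds in all groups simultaneously with probability at least $1/2$.

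Since $D_V(\theta)<D$, Markov's inequality shows that, with probability greater than $1/2$, some rational $\delta\in V$ has loss $\sum_k(\delta(y_k)-\theta_k)^2<2D$. Fix an outcome in both events, and fix such a $\delta$. In each group, at most $2D/b^2$ coordinates have an error greater than $b$. So a group of size $h$ and mean $u$ gives
$$\mathbb P(|\delta(u+z)-u|>b)\le(4D/b^2+28K\ln n)/h .$$

For $u=u_m$, (5.6) bounds the right side by $352\cdot2^{-m}/H$. This proves (5.3).

Inequality (5.4) is trivial if $\sigma=0$. Otherwise $D/N=e^{-\sigma^2/2}$, and the group of zeros gives
$$\mathbb P(|\delta(z)|>e^{-\sigma^2/8})\le(8e^{\sigma^2/4}+56)D/N\le64e^{-\sigma^2/4}.$$
We conclude by a change of measure, as in Brown and Low (1996). For any Borel set $E$, the Cauchy–Schwarz inequality gives
$$\mathbb P(v+z\in E)=\mathbb E\big[\mathbf 1_E(z)e^{vz-v^2/2}\big]\le e^{v^2/2}\,\mathbb P(z\in E)^{1/2}.\qquad\square$$

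**Proof of Remark 3.2.** Let $w=2h+1$. For a ball with $N<w$, the threshold $U$ suffices. Otherwise take $N'=\lfloor N/w\rfloor$ disjoint windows. Consider only vectors supported on their centres, and count only the loss at these centres.

The windows are independent with laws $\mathcal N(\theta_k\mathbf e,I_w)$, where $\mathbf e$ is the central basis vector. The proofs of Lemmas 5.2 and 5.3 apply to the ball with parameters $(N',\Phi)$, with $u+z$ replaced by $u\mathbf e+\mathbf z$, $\mathbf z\sim\mathcal N(0,I_w)$, and with $x_m\in\mathbb R^w$. Passing from $N'$ to $N$ multiplies $G(t)+Ne^{-t^2/2}$ by at most $2w$. $\square$

**Proof of Proposition 3.1.** We start with a pathwise bound. Put $z_k'=z_k$ if $\theta_k\ge0$, and $z_k'=-z_k$ otherwise. Define
$$X(t)=\sum_k\min(\theta_k^2,t^2)\mathbf 1_{z_k'\le0},\qquad Z(t)=\#\{k:z_k'\ge t+1\}.$$
Then $X$ is nondecreasing and $Z$ is nonincreasing. Inspecting each coordinate gives
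$$\|\eta_t(y)-\theta\|_2^2\ge\max\{X(t),Z(t)\}.\tag{5.7}$$

Fix a large $h\ge1$. Start from $\varepsilon_0=b_0=v_0=1$, and always write $w_i=hv_i$. For $m=1,\dots,L$, put
$$\varepsilon_m=h^{-2}\,\mathbb P(z\ge w_{m-1}+1),\qquad b_m=b_{m-1}\varepsilon_m^{-1/2}.$$
Since $p>2$, we can then choose $v_m>v_{m-1}$ so large that
$$v_m^2\ge1/\varepsilon_m,\qquad b_m^2v_m^{2-p}\le\min_{i<m}\varepsilon_iw_i^{-p}.$$
With $v_{L+1}=\infty$, let $V$ be spanned by
$$\delta(x)=\sum_{m=0}^Lb_m\,x\,\mathbf 1_{v_m\le|x|<v_{m+1}} .$$

Let $N=2^j\in(n/2,n]$ and $d_i=\varepsilon_iN/v_i^2$. Let $\mathcal B_i$ consist of the functions carried by level $j$ whose vector $\theta=\theta_j$ satisfies
$$\sum_{k:\theta_k\ne0}\max\{1,|\theta_k/w_i|^p\}\le d_i .$$
This is a body of exponent $p$. We have
$$\delta(x)/b_i=x\mathbf 1_{|x|\ge v_i}+r_-(x)+r_+(x),$$
$$r_-(x)^2\le\varepsilon_ix^2\mathbf 1_{|x|<v_i},\qquad r_+(x)^2\le\varepsilon_iw_i^{-p}|x|^p .$$
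On $\mathcal B_i$, the rule formed by the first two terms has risk at most $Cv_i^2$ on each of the at most $d_i$ nonzero coordinates. On each zero coordinate its risk is at most $3/v_i^2+\varepsilon_i\le4\varepsilon_i$. Also $\sum_k\mathbb E|y_k|^p\le C_pNw_i^p$. Hence $\mathcal E_n(V,\mathcal B_i)\le C_p'\varepsilon_iN/n$, where $C_p'$ depends only on $p$.

The grid $T$ misses one of the $L+1$ intervals $[w_{i-1},w_i)$, where $w_{-1}=0$. For this $i$, let $\theta$ have $\lfloor d_i\rfloor$ coordinates equal to $w_i$ and the others zero. By (5.7), every threshold in $T$ has loss at least $\min\{X(w_i),Z(w_{i-1})\}$, the second term being absent when $i=0$.

By the law of large numbers, $X(w_i)/N\to h^2\varepsilon_i/2$ and, for $i\ge1$, $Z(w_{i-1})/N\to h^2\varepsilon_i$. So the risk of $\hat f_T$ is at least $h^2\varepsilon_iN/(4n)$ for large $n$. It remains to take $h^2\ge4AC_p'$. $\square$

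**Proof of Theorem 4.1.**

*Part (i).* The minimum of $\rho(\theta,\cdot)$ over the full grid is at most $3\inf_t\rho(\theta,t)+1$. To see this, replace $t\le1$ by $0$, round larger values up to the grid, and replace values beyond the grid by its last point. By Lemma 5.1, the risk of $\hat f^J$ is at most $C(\mathcal R_n(f)+(\ln n)^2/n)$.

Conversely, let $\theta\in\mathbb R^N\setminus\{0\}$ with $N\le n$. Choose $t_*$ such that
$$\sum_k\min(\theta_k^2,t_*^2)=N\,\mathbb P(z\ge t_*+1)=:\mu .$$
Since $\mathbb P(z\ge t+1)\ge ce^{-2t^2}$, we have $\rho(\theta,2t_*)\le C\mu$. By (5.7), every threshold has loss at least $\min\{X(t_*),Z(t_*)\}$. These two variables have means $\mu/2$ and $\mu$, and variances at most $t_*^2\mu/4$ and $\mu$.

If $\mu\ge20\ln n$, then $t_*^2\le2\ln n$, and Chebyshev's inequality shows that both are at least $\mu/4$ with probability at least $1/2$. So in all cases
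$$\mathbb E\inf_t\|\eta_t(y)-\theta\|_2^2\ge c\inf_t\rho(\theta,t)-C\ln n,$$
and this is trivial for $\theta=0$. The risk of $\hat f^J$ is therefore at least $c\mathcal R_n(f)-C(\ln n)^2/n$. Since $\alpha<1$ and $\mathcal R_m(f)\le\|f\|_2^2$ for all $m$, (i) follows.

*Part (ii), upper bound.* We may assume that $K\le\lceil\ln\ln n\rceil$, since beyond this value the rate changes by a bounded factor. Put
$$q=(\ln n)^{1/K},\qquad m=\lfloor n/q\rfloor,\qquad T=\{t_1,\dots,t_K\},\quad t_i^2=2q^i .$$
For $2^j\le n$ and every $t\ge0$,
$$\frac1n\min_i\rho(\sqrt n\,\beta_j,t_i)\le\frac5m\,\rho(\sqrt m\,\beta_j,t)+\frac1n .$$
Indeed, if $t\le1$, use $\rho(\cdot,t_1)\le3q2^j$. If $1\le t^2\le2\ln n$, use an index with $t^2\le t_i^2\le2qt^2$. If $t^2>2\ln n$, use $t_K$.

Letting $t\to\infty$ also bounds the left side by $5\|\beta_j\|_2^2+1/n$, which handles the levels with $m<2^j\le n$. By Lemma 5.1, the risk of $\hat f_T$ is at most $C(\mathcal R_m(f)+(\ln n)^2/n)$. On $\mathcal M_\alpha(R)$ this is at most $C(q/n)^\alpha$.

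*Part (ii), lower bound.* Now put $q=\frac13(\alpha\ln n)^{1/K}$, so that $q\asymp(\ln n)^{1/K}$ uniformly in $K$.

Suppose first that $q\le1$. Since $\inf_t\rho(\theta,t)\le\min(N,\|\theta\|_2^2)$, the set $\mathcal M_\alpha(R)$ contains a ball $B^s_{2,\infty}(R')$ with $2s/(2s+1)=\alpha$. The minimax risk over this ball is at least $cn^{-\alpha}$ (Donoho and Johnstone (1998)), which is enough.

Suppose now that $q>1$, so that $3^K\le\ln n$. Given $V$, take $T$ from Lemma 5.2 with $U=\ln n$. Put $\lambda_i=(3q)^i$. The $K+1$ intervals
$$J_0=[0,q),\qquad J_i=[\lambda_i/3,\ q\lambda_i)\quad(1\le i\le K)$$
are disjoint and lie below $U^2$. So one of them, say $J_i$, contains no $t^2$ with $t\in T\cup\{U\}$. Write $\lambda=\lambda_i\le\alpha\ln n$, and set
$$E=\frac{R^2}3\,n\Big(\frac qn\Big)^\alpha,\qquad d=\frac E{q\lambda}.$$
Let $N=2^j$ be the smallest power of two with $N\ge(E/q)e^{\lambda/2}$. Uniformly in $K$ and $i$, we have $N\to\infty$, and $d\le N\le n/q$ for large $n$.

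Consider the ball $\Theta\subset\mathbb R^N$ with gauge $\Phi(u)=\max(1/d,u^2/E)$ for $u>0$. Its elements have at most $d$ nonzero coordinates and satisfy $\|\theta\|_2^2\le E$. Let $f$ be carried by level $j$, with $\sqrt n\,\beta_j\in\Theta$. Then $f\in\mathcal M_\alpha(R)$:

- for $m\le n/q$, we have $\mathcal R_m(f)\le E/n\le R^2m^{-\alpha}$;
- for $m>n/q$, the threshold $\sqrt\lambda$ gives $\mathcal R_m(f)\le(d\lambda+Ne^{-\lambda/2})/m\le3E/(qm)\le R^2m^{-\alpha}$.

The profile of $\Theta$ is $G(t)=\min(dt^2,E)$, which equals $E$ when $t^2\ge q\lambda$. If $i\ge1$ and $t^2<\lambda/3$, then
$$Ne^{-t^2/2}\ge(E/q)e^{\lambda/3}\ge(E/q)e^q\ge E .$$
By the choice of $J_i$, Lemma 5.2 gives
$$\sup_\Theta D_V\ge E/C_0-K(\ln n)^5\ge E/(2C_0)\tag{5.8}$$
for large $n$. We conclude by (5.1).

*Part (iii).* If the lower limit is positive, then $(\ln n)^{1/K_n}$ is bounded, and (i) and (ii) give the procedure.

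Otherwise $(\ln n)^{1/K_n}\to\infty$ along a subsequence. Let the procedures be based on spaces $V_n$. For $h=1,2,\dots$, apply (5.8) with $R=2^{-h}$ and a sufficiently large $n_h$ in this subsequence. We obtain functions $f_h\in\mathcal M_\alpha(2^{-h})$ with $\|f_h\|_2\le2^{-h}$, carried by distinct levels $j_h$, such that
$$n_h^{-1}D_{V_{n_h}}\big(\sqrt{n_h}\,\beta_{j_h}(f_h)\big)\ge h\,n_h^{-\alpha}.$$
Since $\mathcal R_m$ is additive over levels, $f=\sum_hf_h$ belongs to $\mathcal M_\alpha(1)$, hence to the maxiset of $\hat f^J$. By (5.1), the risk of the given procedure at $f$ is at least $hn_h^{-\alpha}$ when $n=n_h$. $\square$

**Proof of Theorem 4.2.** Put
$$\alpha=\frac{2s}{2s+1},\qquad\nu=2-\pi,\qquad\gamma=\pi s',\qquad N_*=(R^2n)^{1/(2s+1)}.$$
We label level $j$ by $x=2^j/N_*$. The possible vectors $\theta_j$ form the ball $\|\theta\|_\pi^\pi\le N_*x^{-\gamma}$. For this ball, $G(t)+2^je^{-t^2/2}=N_*F(x,t^2)$, where
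$$F(x,\lambda)=\min(x\lambda,\ x^{-\gamma}\lambda^{\nu/2})+xe^{-\lambda/2}.$$
Both terms of the minimum equal $\lambda^\alpha$ at $x=\lambda^{-1/(2s+1)}$.

*Upper bound.* For $2^j\le n$, let $\lambda$ be the smallest of the numbers $16\ell_1,\dots,16\ell_K$ that is at least $4\ln x$. It exists because $x\le n$ for large $n$. Then $xe^{-\lambda/2}\le\min(x,1/x)$, which has a bounded sum over the levels. Over the levels with $\lambda=16\ell_K$, the minima in $F$ sum to at most $C\ell_K^\alpha$.

On any other level, $\lambda=16\ell_i$ with $16\ell_{i+1}<4\ln x$. So $x>1$ and $\lambda\le16x^{1/4}$. Since $s>\nu/(2\pi)$ and $\nu/(2\pi)\le1/2$, the assumption on $s'$ gives $\gamma\ge\nu/4$. Hence $x^{-\gamma}\lambda^{\nu/2}\le4x^{-\gamma/2}$, which again has a bounded sum.

By Lemma 5.1 and (5.2), the risk is at most
$$C\big(N_*\ell_K^\alpha/n+(\ln n)^2/n+n^{-2s'}\big)\le C'(\ell_K/n)^\alpha .$$

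*Lower bound.* Put $M=3(2s+1)$ and $B=\max\{2/\alpha,(4\gamma+2)/\nu\}$. If $\ell_K<(MB)^2$, the minimax lower bound $cn^{-\alpha}$ of Donoho and Johnstone (1998) is enough. Otherwise $K\le\ln n$, and we define
$$v_0=\ell_K/(MB),\qquad v_i=e^{Bv_{i-1}}\quad(1\le i\le K).$$
By induction, $v_i\le\ell_{K-i}^{1/M}\le\ell_{K-i}/(MB)$ for $i\ge1$. In particular $v_K\le n^{1/M}$.

Apply Lemma 5.2 with $U^2=n^{1/M}$. One of the intervals $[v_{i-1},v_i)$, $0\le i\le K$, where $v_{-1}=0$, contains no $t^2$ with $t\in T\cup\{U\}$. Choose the level with $x\in[\bar x,2\bar x)$, where $\bar x=v_0^{-1/(2s+1)}$ if $i=0$, and $\bar x=e^{2v_{i-1}}$ if $i\ge1$. Since $1/\ln n\le\bar x\le n^{\alpha/3}$, this level satisfies $2^\tau\le2^j\le n$ for large $n$.

If $i=0$, then $F(x,\lambda)\ge2^{-\gamma}v_0^\alpha$ for all $\lambda\ge v_0$. If $i\ge1$, then $F(x,\lambda)\ge e^{v_{i-1}}\ge v_0$ for $\lambda<v_{i-1}$, while for $\lambda\ge v_i$,
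$$F(x,\lambda)\ge\min\{v_i,\ 2^{-\gamma}e^{(B\nu/2-2\gamma)v_{i-1}}\}\ge2^{-\gamma}v_0 .$$
So in every case the ball $\Theta$ of this level satisfies
$$\sup_\Theta D_V\ge cN_*\ell_K^\alpha-n^{2/M}(\ln n)^2 .$$
Since $N_*\asymp n^{3/M}$, the last term is negligible, and (5.1) completes the proof. $\square$

## References

[W] *Wavelet procedures, Lepski method and minimax optimality over Besov spaces.*

Autin, F., Le Pennec, E., Loubes, J.-M. and Rivoirard, V. (2010). Maxisets for model selection. *Constr. Approx.* 31.

Blu, T. and Luisier, F. (2007). The SURE-LET approach to image denoising. *IEEE Trans. Image Process.* 16.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

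Cai, T. T. (2008). On information pooling, adaptability and superefficiency in nonparametric function estimation. *J. Multivariate Anal.* 99.

Chesneau, C. and Lecué, G. (2009). Adapting to unknown smoothness by aggregation of thresholded wavelet estimators. *Statist. Sinica* 19.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* 3.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99.

Donoho, D. L. and Johnstone, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.* 90.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26.

Johnstone, I. M. and Silverman, B. W. (2005). Empirical Bayes selection of wavelet thresholds. *Ann. Statist.* 33.

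Juditsky, A. (1997). Wavelet estimators: adapting to unknown smoothness. *Math. Methods Statist.* 6.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Luisier, F., Blu, T. and Unser, M. (2007). A new SURE approach to image denoising: interscale orthonormal wavelet thresholding. *IEEE Trans. Image Process.* 16.

Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* 33.
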